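\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\title{Lower bounds for sparse FFTs that sample on unions of grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for computing an $R$-sparse spectrum with known support in $\{0,\dots,N-1\}$ from samples on equispaced grids. For each $\eps>0$ we construct $R$ frequencies, with $\log N$ polylogarithmic in $R$, such that modulo \emph{every} $P$ some residue class contains $R^{-\eps}(R^2/P)^{1/3}$ of them. On this support, a well-conditioned system built from $R^{o(1)}$ grids needs a grid of size $R^{2-\cO(\eps)}$, which is essentially the cost of a single grid. One built from any number of full unshifted grids has total size $\Omega(R^{4/3-\eps})$. For a fixed number $T$ of grid sizes, and $N$ in the same range, the optimal size exponent for determining a positive spectrum is $2^T/(2^T-1)$, even if each grid is shifted $R^{o(1)}$ times. These results rule out the Neumann-series step in the sparse FFT of Letourneau, Langston, Meister and Lethin, also with polylogarithmically many primes.
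\end{abstract}

\section{Introduction}

Sampling a periodic signal at $P$ equispaced points and applying an FFT returns the sums of its Fourier coefficients over the residue classes modulo $P$. This hashes the spectrum without leakage. It underlies many sparse FFTs \cite{iwen,ffast,llml}, multiple rank-1 lattice methods \cite{kammerer,gikv} and sparse convolution algorithms \cite{jinxu}. For $R$ frequencies, a single lattice may need $R^{2-o(1)}$ points \cite{kkp}. Fast methods therefore combine several grids of size close to $R$, often with several shifts of each.

Letourneau, Langston, Meister and Lethin \cite{llml} give a particularly simple scheme of this kind for positive spectra. Having located the support, they sample on four random prime grids of size $\tilde\cO(R)$. They argue that the resulting Gram matrix is within $1/2$ of the identity, and invert it by a Neumann series. Small condition numbers have also been observed numerically for multiple rank-1 lattices \cite{kammerer}. This raises two questions. How large must a union of grids be in order to be well conditioned? And how much can shifts help when only a few grid sizes are used?

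Both questions depend on how many frequencies can be forced into the same residue classes, whatever moduli are chosen. The best constructions we know of come from Kakeya problems (Table~\ref{tab}). Green and Ruzsa \cite{gr} construct small sets containing progressions of every difference. From these, Bakshi, Conway, Koml\'os, Kuszmaul and Westover \cite{bckkw} obtain $R$ integers with a class of size $\exp(\Omega(\log R/\log\log R))$ for every modulus up to $R$, and likewise for every real dilation. This improves on Konyagin, Ruzsa and Schlag \cite{krs}, and was found independently by Zamir (see \cite{bckkw}).

For $T$ moduli at once, the universal sets of Alon, Bukh and Sudakov \cite{abs} yield an $\ell\times\dots\times\ell$ array of colliding frequencies for all moduli up to about $R^{1+1/(\ell^T-1)}$. Taking $\ell=2$ handles unshifted grids and gives the exponent
\[
\beta_T=\frac{2^T}{2^T-1}.
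\]
To defeat $L$ shifts, however, one needs $\ell>L$. The exponent then decreases to $1$ as $L$ grows, and gives nothing for logarithmically many shifts.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Hashing by & Grid size & Class size $\ell$ & $N$\\ \hline
\cite{gr,bckkw} & one real step & $R$ & $\exp(\Omega(\log R/\log\log R))$ & $R^{1+o(1)}$\\ \hline
from \cite{abs} & $T$ real steps & $\Omega(R^{1+1/(\ell^T-1)})$ & constant & $\cO(R^2)$\\ \hline\hline
Theorem \ref{thm:load} & one modulus & every $P$ & $R^{-\eps}(R^2/P)^{1/3}$ & $2^{(\log R)^{\cO(1)}}$\\ \hline
Proposition \ref{prop:core}(a) & $T$ moduli & $R^{\beta_T-\eps}$ & $R^{\Omega(1)}$ & $2^{(\log R)^{\cO(1)}}$\\ \hline
Proposition \ref{prop:core}(b) & $T$ real steps & $R^{\beta_T-\eps}$ & $2^{(\log R)^\gamma}$, $\gamma<\frac1{T+1}$ & $R^2$\\ \hline
\end{tabular}
\caption{\footnotesize Collisions that a set of $R$ integers below $N$ can force for all choices of moduli or steps. Constants may depend on $T$ and $\eps$.}
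\label{tab}
\end{table}

We show that the classes can be made polynomially large once $N$ is quasi-polynomial in $R$. In that range $\mathrm{polylog}(N)$ is still $\mathrm{polylog}(R)$, so our bounds apply to methods of cost $R\,\mathrm{polylog}(N)$. There are three consequences.
\begin{enumerate}
\item For conditioning, $R^{o(1)}$ grids are essentially no better than one, whatever shifts, weights and subsampling are used. With any number of full unshifted grids, the exponent of the total size lies between $4/3$ and $3/2$ (Theorem~\ref{thm:cond}, Proposition~\ref{prop:upper}).
\item For fixed $T$, grids of $T$ sizes below $R^{\beta_T-\eps}$ can fail to determine a positive spectrum even with $R^{c}$ shifts of each, where $c=c(T,\eps)>0$. The exponent $\beta_T$ is attained without any shifts (Theorem~\ref{thm:rank}, Proposition~\ref{prop:peel}).
\item The sharp exponents $2$ and $\beta_T$ persist at $N=R^2$, and for arithmetic progressions with arbitrary real steps. Here we allow up to $2^{(\log R)^\gamma}$ progressions for small $\gamma$, and the bound on recovery assumes very weak noise (Theorem~\ref{thm:noise}).
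\end{enumerate}
In particular, Proposition 3 of \cite{llml} is false as stated, and taking polylogarithmically many primes does not make its Neumann series converge. The step can be repaired by peeling with $\cO(\log\log R)$ primes. We make no claim against the support-finding stage of \cite{llml}. Our bounds concern structured sampling only, since $\cO(R)$ unstructured weighted points always give a well-conditioned system \cite{bss}.

The starting point is an arithmetic form of Wolff's example for the Furstenberg set problem \cite{wolff}. Tao \cite{tao} uses related polynomial constructions to bring sum-difference exponents close to $2$ for boundedly many slopes. We add two ingredients. Smooth numbers in short intervals give polynomially many slopes with a small common denominator. A reflection argument in $T$ variables then handles $T$ moduli at once, with no loss in the exponent as the classes grow. The passage to real steps uses Dirichlet's principle, as in \cite{bckkw}.

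Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:1d} presents the one-dimensional results, and Section~\ref{sec:md} treats higher dimensions. Proofs are collected in Appendix~\ref{app:proofs}, and Appendix~\ref{app:hash} gives a consequence for hashing with several choices.

\section{Statement of the problem and preliminaries}\label{sec:prelim}

Write $e(x)=e^{2\pi ix}$ and $[N]=\{0,\dots,N-1\}$, and let $\|x\|$ be the distance from a real $x$ to $\Z$. Logarithms are in base $2$, and $\tilde\cO$ hides powers of $\log N$. Given a support $\cS\subset[N]$ with $\#\cS=R$, we wish to compute the spectrum $c\in\mathbb{C}^{\cS}$ from samples of
\[
f_c(x)=\sum_{j\in\cS}c_j\,e(-jx),\qquad x\in\mathbb{R}/\Z .
\]
The sample points may depend on $\cS$.

A \emph{progression} with step $\alpha$, shift $\tau$ and length $K$ is a set of $K$ distinct points $\tau+v\alpha$, $v\in[K]$. A \emph{grid} of size $P$ is a progression with step $1/P$ and length $P$. It is \emph{unshifted} if $\tau=0$. The \emph{load} $\ell_\cS(P)$ is the largest number of elements of $\cS$ in one residue class modulo $P$.

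A \emph{sampling rule} is a finitely supported probability measure $\omega$ on $\mathbb{R}/\Z$. Its Gram matrix $G_\omega$ is defined by
\[
c^*G_\omega c=\sum_x\omega(x)\,|f_c(x)|^2 .
\]
The diagonal entries of $G_\omega$ equal $1$, so its condition number is at least $\|G_\omega\|_2$. For the uniform measure on the unshifted grid of size $P$ we write $G_P$. Its $(j,j')$ entry is $1$ if $j\equiv j'\pmod P$ and $0$ otherwise. The matrix $\frac1TB^*B$ of \cite{llml} is $\frac1T\sum_tG_{P_t}$. The Neumann series $\sum_n(I-G_\omega)^n$ converges only if $\|G_\omega\|_2<2$.

\section{Lower bounds in 1D}\label{sec:1d}

\subsection{Finding a support that overloads every modulus}\label{sec:load}

We begin with an example. Write a modulus as $P=a+6b$ with $0\le a<6$, and form the three numbers
\[
10a,\qquad 12(a+b),\qquad 15(a+2b).
\]
They equal $10P-60b$, $12P-60b$ and $15P-60b$, so they are distinct and congruent modulo $P$. For $P=13$ they are $10,36,75$, and for $P=23$ they are $50,96,165$. The modulus has two digits, but each of the three numbers is determined by a quantity about as large as one digit. Many moduli can therefore share few numbers. The example works because $4$, $5$ and $6$ are close together and all divide $60$. In general we have the following.

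\begin{lemma}\label{lem:basic}
Let $\cQ$ be a set of positive divisors of $D$, with largest element $\theta$ and diameter at most $U$. Then
\[
\cS=\{Dz/q:\ q\in\cQ,\ z\in\Z,\ 0\le z\le\theta+UW/\theta\}
\]
satisfies $\ell_\cS(P)\ge\#\cQ$ for every integer $1\le P\le W$.
\end{lemma}

If $\cQ$ is a full interval, then $D$ is exponential in $\#\cQ$, which is too large for our purpose. We keep only the integers whose prime factors are polylogarithmic in $R$. This loses a small power of $R$ in $\#\cQ$ and makes $D$ quasi-polynomial. Combining all dyadic scales $W$ gives the first result.

\begin{thm}\label{thm:load}
Let $0<\eps<1$. For all sufficiently large $R$ there is a set $\cS\subset[N]$, with $\#\cS=R$ and $\log N\le(\log R)^{2+10/\eps}$, such that
\[
\ell_\cS(P)\ \ge\ R^{-\eps}\,(R^2/P)^{1/3}\qquad\text{for every integer }P\ge1 .
\]
\end{thm}

Thus hashing these $R$ integers modulo any $P\le R$, prime or not, puts $R^{1/3-\eps}$ of them in one bin.

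\subsection{Conditioning of unions of grids}\label{sec:cond}

The frequencies in a heavy class can be made to add in phase at every point of the corresponding grid. A well-conditioned rule can therefore give that grid only a small weight.

\begin{thm}\label{thm:cond}
Let $\cS$ be the set of Theorem~\ref{thm:load}, and let $\omega$ be a sampling rule with $\|G_\omega\|_2\le\kappa$. This holds in particular if $G_\omega$ has condition number at most $\kappa$.
\begin{enumerate}
\item[(a)] If $\omega$ is supported in a union of $T$ arbitrarily shifted grids of sizes at most $K$, then
\[
K\ge R^{2-3\eps}/(\kappa T)^3 .
\]
\item[(b)] If $\omega$ is a convex combination of the uniform measures on any number of unshifted grids, of sizes $P_1,\dots,P_T$, then
\[
P_1+\dots+P_T\ge R^{4/3-\eps}/(2\kappa)^{5/3}.
\]
\end{enumerate}
\end{thm}

For primes of size $\tilde\cO(R)$, part (a) shows that the Neumann series diverges for every choice of fewer than $R^{1/3-2\eps}$ primes, once $R$ is large. Proposition 6 of \cite{llml} is stated for one fixed vector, but is then used as a bound on the operator norm. No such bound is available at that cost.

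The next proposition shows that the exponent $2$ in (a) is sharp when $\kappa T=R^{o(1)}$.

\begin{prop}\label{prop:upper}
Let $\cS\subset[N]$ with $\#\cS=R\ge2$. There is a prime $P=\tilde\cO(R^2)$ with $G_P=I$. There are also $T=\cO(\sqrt R\log R)$ primes $P_t=\tilde\cO(R)$, not necessarily distinct, with $\|I-\frac1T\sum_tG_{P_t}\|_2\le\frac12$.
\end{prop}

\subsection{Recovering values from shifted grids}\label{sec:rank}

A large norm defeats the Neumann series, but another decoder may still succeed. To defeat every decoder, we need frequencies that stay heavily aliased among themselves under all the moduli at once.

\begin{defn}
A nonempty finite set $\cU\subset\Z$ is an \emph{$(\ell,\rho)$-core} for the steps $\alpha_1,\dots,\alpha_T$ if, for every $u\in\cU$ and every $t$, at least $\ell$ elements $u'\in\cU$ satisfy $\|(u-u')\alpha_t\|\le\rho$.
\end{defn}

A core supports a spectrum that is almost invisible on many shifted progressions, and exactly invisible if $\rho=0$.

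\begin{lemma}\label{lem:ghost}
Let $\cU$ be an $(\ell,\rho)$-core for $\alpha_1,\dots,\alpha_T$, and let $L,m\ge1$ be integers with $\ell>2TLm$. Let $\cX$ be a union of progressions of length at most $K$, consisting of at most $L$ progressions with step $\alpha_t$ for each $t$. Then there is a real unit vector $c$, supported in $\cU$, such that
\[
|f_c(x)|\le\sqrt{\#\cU}\,(4\pi\rho K)^m\qquad\text{for all }x\in\cX .
\]
\end{lemma}

Our cores are translates of sumsets $w_1\cK_1+\dots+w_T\cK_T$. The sets $\cK_t$ are fixed, and the integer $w_t$ is chosen to make $\|w_t\alpha_t\|$ small. We encode integers as polynomials in $T$ variables through their digits. The translate is chosen so that, after clearing denominators, the $t$-th summand is even in the $t$-th variable. Every monomial that is odd in all variables then disappears. This removes a fraction $2^{-T}$ of the digits, and the fraction does not depend on $\#\cK_t$.

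\begin{prop}\label{prop:core}
Fix $T\ge1$ and $0<\eps<1$, and put $K=R^{\beta_T-\eps}$.
\begin{enumerate}
\item[(a)] There are $\delta,A>0$ with the following property. For all large $R$, some $\cS\subset[N]$ with $\#\cS=R$ and $\log N\le(\log R)^A$ contains an $(R^\delta,0)$-core for $1/P_1,\dots,1/P_T$, for all positive integers $P_1,\dots,P_T\le K$.
\item[(b)] Fix $0<\gamma<1/(T+1)$. For all large $R$, some $\cS\subset[R^2]$ with $\#\cS=R$ contains a $\big(2^{(\log R)^\gamma},\frac1{30K}\big)$-core for every choice of real steps $\alpha_1,\dots,\alpha_T$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:rank}
Fix $T\ge1$ and $0<\eps<1$. Let $\cS$ and $\delta$ be as in Proposition~\ref{prop:core}(a), with $R$ large. Let $\cX$ be a union of grids having at most $T$ different sizes, all at most $R^{\beta_T-\eps}$, with at most $R^{\delta/2}$ arbitrary shifts for each size. Then two spectra in $[\frac12,\frac32]^\cS$, at $\ell^2$-distance $1$, have identical samples on $\cX$.
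\end{thm}

The exponent is attained by standard peeling (compare \cite{ffast,kammerer,gikv}).

\begin{prop}\label{prop:peel}
Let $\cS\subset[N]$ with $\#\cS=R\ge2$, and let $T\ge1$. There are $T$ unshifted prime grids of size $\tilde\cO(R^{\beta_T})$ whose samples determine every spectrum on $\cS$. If each sample has error at most $\eta$, the spectrum is recovered with $\ell^1$-error at most $2^TR\eta$.
\end{prop}

For $T\ge1+\log\log R$ we have $R^{\beta_T}\le2R$, so peeling gives a value-recovery step of nearly linear sample cost. Four primes do not.

\begin{cor}\label{cor:source}
For large $R$ and $N=R^2$, there are a support $\cS\subset[N]$ of size $R$, a spectrum in $[\frac12,\frac32]^\cS$ and an $\eta_0>0$ such that Algorithm 4 of \cite{llml}, given $\cS$ and exact samples, never returns a vector within $\eta_0$ of the spectrum. This holds for all its random choices and every requested accuracy.
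\end{cor}

Since that algorithm uses no shifts, this corollary could also be derived from \cite{abs}. Theorem~\ref{thm:rank} shows that adding shifts does not remove the obstruction.

\subsection{Instability to low-level noise}\label{sec:noise}

Filter-based methods, such as \cite{hikp} and the support-finding stage of \cite{llml}, sample on progressions that are not grids. Without noise, one progression of length $R$ determines the spectrum by a Vandermonde argument. Very weak noise restores the lower bounds.

\begin{thm}\label{thm:noise}
Fix $T\ge1$, $0<\eps<1$ and $0<\gamma<1/(T+1)$, and let $L=\lfloor2^{(\log R)^\gamma}\rfloor$. For all large $R$ there is $\cS\subset[R^2]$, with $\#\cS=R$, for which the following hold.
\begin{enumerate}
\item[(a)] Consider an adaptive randomized algorithm that knows $\cS$. Suppose its samples always lie in progressions of length at most $R^{\beta_T-\eps}$, with at most $T$ different steps and at most $L$ progressions per step. Suppose the real and imaginary parts of the value at each sample point carry independent centered Gaussian errors of standard deviation $\eta\ge2^{-L}$. Then, on some spectrum in $[\frac12,\frac32]^\cS$, the algorithm achieves $\ell^2$-error at most $1/\log R$ with probability $\cO(1/\sqrt{\log R})$.
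\item[(b)] Take the set obtained for $T=1$. Every sampling rule supported in $J$ progressions of length at most $R^{2-\eps}$, with arbitrary steps and shifts, has $\|G_\omega\|_2\ge L/J$.
\end{enumerate}
\end{thm}

Since $L$ exceeds every power of $\log N$, part (a) covers polylogarithmically many shifts and noise of any inverse-polynomial size. Its exponent is sharp by Proposition~\ref{prop:peel}. By contrast, a constant number of grid sizes and $\cO(R)$ exact samples suffice for random supports, for suitable $N$ \cite{ffast}.

\section{The multi-dimensional case}\label{sec:md}

The method of \cite{llml} identifies $[M]^d$ with $[M^d]$ and then works in one dimension. The preceding bounds therefore apply to it in every dimension, provided $M^d\ge N$.

One might instead sample on progressions in $(\mathbb{R}/\Z)^d$ with unrestricted vector steps. These include all shifted rank-1 lattices. Our definitions carry over with inner products in place of products.

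\begin{prop}\label{prop:md}
For every fixed $d$, Proposition~\ref{prop:core}(b) and Theorem~\ref{thm:noise} hold for steps and shifts in $(\mathbb{R}/\Z)^d$, with $\cS\subset[M]^d$ and $M=\lceil R^{2/d}\rceil$.
\end{prop}

For $d\ge2$ these frequencies lie in a box of side at most $R$, which is the setting of \cite{kammerer}. Thus, in the worst case, polylogarithmically many rank-1 lattices can have a bounded condition number only if one of them has $R^{2-o(1)}$ points.

\section{Conclusion}

At quasi-polynomial bandwidth, we have determined the size exponent of well-conditioned unions of $R^{o(1)}$ grids, which is $2$. We have also determined the exponent for recovery from a fixed number $T$ of grid sizes with $R^{o(1)}$ shifts, which is $2^T/(2^T-1)$. Two questions remain open. For arbitrarily many unshifted grids, our conditioning exponents $4/3$ and $3/2$ do not match. We also do not know whether a polynomial load, as in Theorem~\ref{thm:load}, can be forced for all $P\le R$ when $N=R^{\cO(1)}$.

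\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:load}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Write $P=a+b\theta$ with $0\le a<\theta$ and $0\le b\le W/\theta$. For $q\in\cQ$, the integer $z=P-bq=a+b(\theta-q)$ lies in $[0,\theta+UW/\theta]$. Hence $\cS$ contains
\[
Dz/q=P\cdot(D/q)-bD .
\]
These $\#\cQ$ integers are distinct, and all are congruent to $-bD$ modulo $P$.
\end{proof}

We need a form of the usual elementary count of smooth numbers.

\begin{lemma}\label{lem:smooth}
Fix $0<\delta<1$. For large $R$ there is an integer $D\ge R$, with $\log D\le4(\log R)^{1+5/\delta}$, with the following property. Whenever $1\le U\le X\le R^2$, there is a set of $\lceil UR^{-\delta}\rceil$ divisors of $D$ in $(X/2,X]$ whose diameter is at most $U$.
\end{lemma}

\begin{proof}
Let $y=(\log R)^{5/\delta}$ and $D=\prod_{p\le y}p^{\lfloor2\log R\rfloor}$, the product being over primes. The bound on $D$ follows from $\prod_{p\le y}p\le4^y$. Every positive integer up to $R^2$ with no prime factor above $y$ divides $D$.

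Let $u=\lfloor\log X/\log y\rfloor\le2\log R/\log y$. For large $R$ there are at least $y/\log y$ primes up to $y$. The products of $u$ of them, with repetition, are at most $X$. Since $u!\le(2\log R/\log y)^u$, the number of distinct products is at least
\[
\frac{(y/\log y)^u}{u!}\ \ge\ \frac{y^u}{(2\log R)^u}\ \ge\ \frac Xy\,R^{-4\delta/5}.
\]
The last step uses $2\log R\le y^{2\delta/5}$ and $X/y\le y^u\le R^2$.

Multiply each product by the power of $2$ that puts it in $(X/2,X]$. This map is at most $(1+2\log R)$-to-one. So for large $R$ the interval $(X/2,X]$ contains at least $XR^{-\delta}$ divisors of $D$. It is covered by $\lceil X/(2U)\rceil\le X/U$ intervals of length $U$, and one of these contains at least $UR^{-\delta}$ of those divisors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:load}]
Take $D$ from Lemma~\ref{lem:smooth} with $\delta=\eps/2$. For each power of two $W\in[\sqrt R,R^{2-3\delta}]$, put
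\[
U=(R^2/W)^{1/3},\qquad X=(RW)^{1/3}.
\]
Then $R^\delta\le U\le X\le R$, $UX=R$ and $UW=X^2$. Let $\cQ$ be given by Lemma~\ref{lem:smooth}, and let $\cS_W$ be the set of Lemma~\ref{lem:basic}. Since $X/2<\theta\le X$, we have $\theta+UW/\theta\le3X$. Therefore
\[
\cS_W\subset[0,6D],\qquad\#\cS_W\le2UR^{-\delta}\cdot4X=8R^{1-\delta}.
\]
There are at most $2\log R$ scales, so the union of the $\cS_W$ has at most $R$ elements for large $R$. Enlarge it to a set $\cS$ of exactly $R$ elements of $[N]$, where $N=6D+1$. The bound on $\log N$ holds for large $R$.

If $P\le\sqrt R$, then $\ell_\cS(P)\ge R/P\ge(R^2/P)^{1/3}$. If $P\ge R^{2-3\eps}$, the claimed bound is at most $1$. Otherwise the power of two $W\in[P,2P)$ is one of our scales, and
\[
\ell_\cS(P)\ge R^{-\delta}\big(R^2/(2P)\big)^{1/3}\ge R^{-\eps}(R^2/P)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:cond}}

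\begin{proof}[Proof of Theorem \ref{thm:cond}]
Consider a grid $\cX$ of size $P$ and shift $\tau$, and let $\ell=\ell_\cS(P)$. Put $c_j=e(j\tau)$ on a residue class containing $\ell$ elements of $\cS$, and $c_j=0$ elsewhere. Then $|f_c|=\ell$ on $\cX$ and $\|c\|_2^2=\ell$. Hence
\begin{equation}\label{eq:mass}
\omega(\cX)\le\kappa/\ell_\cS(P).
\end{equation}
Summing over $T$ grids gives $1\le T\kappa R^{\eps}(K/R^2)^{1/3}$, which is (a).

For (b), let $\omega_t$ be the weight of the $t$-th grid in the convex combination. The all-ones vector has $f_c(0)=R$, so
\[
\sum_t\omega_t/P_t=\omega(0)\le\kappa/R .
\]
The grids with $P_t\ge R/(2\kappa)$ therefore have total weight at least $1/2$. For each of them, \eqref{eq:mass} and Theorem~\ref{thm:load} give
\[
P_t\ \ge\ \frac{\omega_t}{\kappa}P_t\,\ell_\cS(P_t)\ \ge\ \frac{\omega_t}{\kappa}R^{-\eps}(RP_t)^{2/3}\ \ge\ \frac{\omega_t}{\kappa}\,\frac{R^{4/3-\eps}}{(2\kappa)^{2/3}} .
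\]
Summing over these grids proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Consider the first $Q$ primes, which have size $\cO(Q\log Q)$, and put $\xi=(\log N)/Q$. Two distinct elements of $[N]$ are congruent modulo at most a fraction $\xi$ of these primes. Call a prime \emph{good} if it makes at most $2\xi R^2$ ordered pairs of distinct elements of $\cS$ congruent. By Markov's inequality, at least half of the primes are good. If $Q>2R^2\log N$, a good prime has $G_P=I$.

Now take $Q=\lceil8R\log N\rceil$. For a good prime, $\|G_P-I\|_2\le\|G_P-I\|_F\le\sqrt R/2$. For a uniformly random good prime, the entries of $\mathbb{E}G_P-I$ lie in $[0,2\xi]$, so $\|\mathbb{E}G_P-I\|_2\le1/4$.

We use the following case of the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. Take $T$ i.i.d.\ positive semidefinite $R\times R$ matrices of norm at most $\Lambda$, whose mean has spectrum in $[\frac34,\frac54]$. Then their average has spectrum in $[\frac12,\frac32]$, except with probability at most $2Re^{-c_0T/\Lambda}$, where $c_0>0$ is absolute. Apply this with $\Lambda=1+\sqrt R/2$.
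\end{proof}

\subsection{Proofs of Section \ref{sec:rank}}

\begin{proof}[Proof of Lemma \ref{lem:ghost}]
For each $t$, choose a maximal set $Z_t\subset\cU$ whose distinct elements satisfy $\|(z-z')\alpha_t\|>2\rho$. The sets $\{u\in\cU:\|(u-z)\alpha_t\|\le\rho\}$, $z\in Z_t$, are disjoint, so $\#Z_t\le\#\cU/\ell$. By maximality, $\cU$ can be partitioned into clusters $C_{t,z}$, $z\in Z_t$, such that
\begin{equation}\label{eq:cluster}
(u-z)\alpha_t\equiv\phi_{t,u}\pmod 1,\qquad|\phi_{t,u}|\le2\rho\qquad(u\in C_{t,z}).
\end{equation}
For each $t$, each $z\in Z_t$, each shift $\tau$ used with $\alpha_t$ and each $0\le i<m$, impose
\[
\sum_{u\in C_{t,z}}c_u\,e(-u\tau)\,\phi_{t,u}^{\,i}=0 ,
\]
where $0^0=1$. These are at most $2TLm\,\#\cU/\ell<\#\cU$ real linear equations, so they have a real unit solution $c$. Now
\[
f_c(\tau+v\alpha_t)=\sum_{z\in Z_t}e(-vz\alpha_t)\sum_{u\in C_{t,z}}c_u\,e(-u\tau)\,e(-v\phi_{t,u}).
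\]
Expand the last exponential in powers of $\phi_{t,u}$. The terms of degree less than $m$ cancel, and the remainder is at most $(4\pi\rho K)^m$ in absolute value. Finally, $\|c\|_1\le\sqrt{\#\cU}$.
\end{proof}

The next lemma is the reflection argument behind both parts of Proposition~\ref{prop:core}.

\begin{lemma}\label{lem:reflect}
Let $n,r,D\ge1$ be integers with $n+r$ even. Let $\theta_1,\dots,\theta_T\ge2$ be integers with $\theta_{t+1}\le\theta_t^n$, and put $W=\theta_T^n$. For each $t$, let $\mathcal G_t$ be a set of $\ell$ integer polynomials $g$ of degree at most $r$, each with coefficient $\ell^1$-norm at most $H$ and with $g(\theta_t)$ dividing $D$. Suppose that
\[
\cK_t=\{D\,g(-\theta_t)/g(\theta_t):g\in\mathcal G_t\}
\]
consists of $\ell$ distinct integers of absolute value at most $D\Gamma$, where $\Gamma\ge1$. Then there is a set $\cS_0$ of integers of absolute value at most $2TD\Gamma W$, with
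\begin{equation}\label{eq:count}
\#\cS_0\le\ell^T\,(5T\theta_1H^T)^{(1-2^{-T})(n+r)^T},
\end{equation}
that contains a translate of $w_1\cK_1+\dots+w_T\cK_T$ for all integers $w_t$ with $|w_t|<W$.
\end{lemma}

\begin{proof}
Expand $|w_t|$ in base $\theta_T$, expand each digit in base $\theta_{T-1}$, and continue down to $\theta_1$. After restoring the sign, this gives $w_t=p_t(\boldsymbol\theta)$, where $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$. The polynomial $p_t\in\Z[Y_1,\dots,Y_T]$ has degree less than $n$ in each variable. Its coefficients have a common sign and are less than $\theta_1$ in absolute value.

Let $\sigma_t$ be the substitution $Y_t\mapsto-Y_t$. We translate the sumset by
\[
s_0=D\sum_t(\sigma_tp_t)(\boldsymbol\theta),
\]
and let $\cS_0$ be the union of all the translated sumsets. Since $|(\sigma_tp_t)(\boldsymbol\theta)|\le|w_t|$, its elements obey the stated size bound.

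Consider the element indexed by $g_t\in\mathcal G_t$, $1\le t\le T$, and regard $g_t$ as a polynomial in $Y_t$. This element equals $D\,\Phi(\boldsymbol\theta)/\prod_tg_t(\theta_t)$, where
\[
\Phi=\sum_{t=1}^T\Big(g_t\cdot\sigma_tp_t+\sigma_tg_t\cdot p_t\Big)\prod_{t'\ne t}g_{t'} .
\]
In the $t$-th summand, the bracket is fixed by $\sigma_t$, and the product does not involve $Y_t$. So that summand is even in $Y_t$. Consequently $\Phi$ has no monomial that is odd in every variable.

The degree of $\Phi$ in each variable is less than $n+r$. As $n+r$ is even, this leaves $(1-2^{-T})(n+r)^T$ possible monomials. Each coefficient is an integer of absolute value at most $2T\theta_1H^T$. Counting the choices of $\Phi$ and of $(g_1,\dots,g_T)$ gives \eqref{eq:count}.
\end{proof}

Suppose all $w_t$ are nonzero. Changing only the $t$-th summand of an element of the translated sumset produces $\ell$ distinct elements. Hence this translate is an $(\ell,\rho)$-core for $\alpha_1,\dots,\alpha_T$, with
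\begin{equation}\label{eq:rho}
\rho=2D\Gamma\max_t\|w_t\alpha_t\| .
\end{equation}
Translates of cores are cores, so we may translate $\cS_0$ and add elements to it.

\begin{proof}[Proof of Proposition \ref{prop:core}]
Put $\beta=\beta_T-\eps/2$. Then $0<\beta<2$ and $(1-2^{-T})\beta<1$.

(a) Take $r=1$. Choose a large odd $n\ge3$, and then a small $\delta>0$, so that $2\delta\le\beta/n^T$ and
\begin{equation}\label{eq:choice}
T\delta+(1-2^{-T})(n+1)^T\big(\beta/n^T+2T\delta\big)<1 .
\end{equation}
Take $D$ from Lemma~\ref{lem:smooth}, and let $U=R^{2\delta}$ and $X_1=R^{\beta/n^T}$. For $t=1,\dots,T$ in turn, let $\cQ_t\subset(X_t/2,X_t]$ be given by that lemma, and put $\theta_t=\max\cQ_t$ and $X_{t+1}=\theta_t^n$. For large $R$ we have $U\le X_t\le R^2$ at every step. Moreover $W=\theta_T^n$ is within a constant factor of $R^\beta$, so $W>K$.

Let $\mathcal G_t=\{Y-(\theta_t-q):q\in\cQ_t\}$. The polynomial $g$ attached to $q$ has $g(\theta_t)=q$ and $g(-\theta_t)/g(\theta_t)=1-2\theta_t/q$. These ratios are distinct and at most $3$ in absolute value. Lemma~\ref{lem:reflect} therefore applies with $\ell=\lceil R^\delta\rceil$, $H=U+1$ and $\Gamma=3$. By \eqref{eq:count} and \eqref{eq:choice}, $\#\cS_0\le R$ for large $R$.

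Translate $\cS_0$ into $[N]$, where $N=12TDW+1$, and enlarge it to $R$ elements. Then $\log N\le(\log R)^{2+5/\delta}$ for large $R$. Taking $w_t=P_t$ gives $\rho=0$ in \eqref{eq:rho}.

(b) Write $\lambda=\log R$ and take
\[
r=2\lceil\lambda^\gamma\rceil,\quad n=2\lceil\lambda^{1/(T+1)}\rceil,\quad h=\lfloor\beta\lambda/n^T\rfloor,\quad\theta_1=2^h,\quad\theta_{t+1}=\theta_t^n .
\]
Then $h$ has order $\lambda^{1/(T+1)}$, and $W=2^{hn^T}=R^{\beta-o(1)}$. Let every $\mathcal G_t$ consist of the $\ell=2^r$ polynomials
\[
g_E(Y)=\prod_{i\in E}(Y-i),\qquad E\subset\{1,\dots,r\}.
\]
We may take $H=(r+1)!$. Since $\gamma<1/(T+1)$, we have $r=o(n)$ and $\log H=o(h)$. In particular $\theta_t>2H^2\ge2r$ for large $R$. We may then take $\Gamma=3^r$ and
\[
D=\prod_{t=1}^T\prod_{i=1}^r(\theta_t-i)\le W^{rT/n},
\]
so that $D\Gamma=R^{o(1)}$.

To check distinctness, let $E\ne E'$. The polynomials $g_E(-Y)g_{E'}(Y)$ and $g_{E'}(-Y)g_E(Y)$ have different sets of positive roots. Their difference is thus a nonzero integer polynomial with coefficients bounded by $2H^2$. A nonzero integer root would divide its lowest nonzero coefficient, so $\theta_t$ is not a root.

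Lemma~\ref{lem:reflect} now gives $\#\cS_0\le R^{(1-2^{-T})\beta+o(1)}\le R$, and $\cS_0$ has diameter at most $R^{\beta+o(1)}<R^2$. Translate it into $[R^2]$ and enlarge it to $R$ elements.

Among the $W$ points $v\alpha_t$, $v\in[W]$, two are within $1/W$ of each other modulo $1$. This gives $0<w_t<W$ with $\|w_t\alpha_t\|\le1/W$. By \eqref{eq:rho}, $\rho\le R^{-\beta+o(1)}\le1/(30K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Apply Lemma~\ref{lem:ghost} to the core of Proposition~\ref{prop:core}(a), with $\rho=0$, $m=1$ and $L=\lfloor R^{\delta/2}\rfloor$. It gives a real unit vector $c$ with $f_c=0$ on $\cX$. The spectra $\mathbf 1\pm c/2$ have the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:peel}]
Let $Q=\lfloor R^{\beta_T}\log N\rfloor+1$, $\xi=(\log N)/Q$ and $\cS^{(0)}=\cS$. By averaging, one of the first $Q$ primes makes at most $\xi(\#\cS^{(t-1)})^2$ ordered pairs of distinct elements of $\cS^{(t-1)}$ congruent. Call it $P_t$, and let $\cS^{(t)}$ be the set of elements in those pairs. By induction,
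\[
\#\cS^{(T)}\le\xi^{2^T-1}R^{2^T}<1 .
\]
In round $t$, an FFT gives the class sums modulo $P_t$, each with error at most $\eta$. Subtract the coefficients already computed. Each element of $\cS^{(t-1)}\setminus\cS^{(t)}$ is now alone in its class, and its coefficient can be read off. Every earlier error affects at most one new coefficient. The total $\ell^1$-error thus satisfies $\mathcal E_t\le2\mathcal E_{t-1}+R\eta$ with $\mathcal E_0=0$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
Use Proposition~\ref{prop:core}(b) with $T=4$, $\eps=1/30$ and $\gamma=1/6$, so that $K=R^{31/30}$. The algorithm draws from the $8R$ smallest primes above $R$, all of which are less than $K$ for large $R$. Since $1/(30K)<1/P_t$, the core for the steps $1/P_t$ is also a core with $\rho=0$.

By Lemma~\ref{lem:ghost}, the aliasing matrix $B$ has a nontrivial kernel for every choice of four primes. Any output of the algorithm lies in the range of $B^*$, and hence in a fixed finite union of proper subspaces. Choose a spectrum in $[\frac12,\frac32]^\cS$ outside this closed set, and let $\eta_0$ be half its distance to the set.
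\end{proof}

\subsection{Proof of Section \ref{sec:noise}}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Apply Proposition~\ref{prop:core}(b) with an exponent strictly between $\gamma$ and $1/(T+1)$. For large $R$, its cores have $\ell>4TL^2$ and $4\pi\rho K<1/2$.

(a) Let $\cX$ be any admissible sample set. It has at most $TLR^2$ points. Lemma~\ref{lem:ghost} with $m=2L$ gives a real unit vector $c$ such that
\begin{equation}\label{eq:small}
\sum_{x\in\cX}|f_c(x)|^2\le TLR^3\,4^{-2L}\le4^{-L}\le\eta^2 .
\end{equation}
Draw the spectrum $\hat f$ from the real Gaussian law $\mathcal N(\mathbf 1,s^2I)$, where $s=1/(4\sqrt{\ln R})$. Condition on the algorithm's random choices and on all its observations.

Each sample point is a function of the earlier observations, so the likelihood is the product of the Gaussian error densities. The posterior law of $\hat f$ is therefore Gaussian. If $\Sigma$ is its covariance and $c$ satisfies \eqref{eq:small} for the points actually used, then
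\[
c^\top\Sigma^{-1}c=s^{-2}+\eta^{-2}\sum_{x\in\cX}|f_c(x)|^2\le2s^{-2}.
\]
By the Cauchy--Schwarz inequality, $c^\top\Sigma c\ge s^2/2$. So the posterior density of $c^\top\hat f$ is at most $1/(s\sqrt\pi)$. Success requires $c^\top\hat f$ to lie in an interval of length $2/\log R$ determined by the output. This has probability $\cO(1/\sqrt{\log R})$.

The prior gives $[\frac12,\frac32]^\cS$ probability at least $1-2Re^{-1/(8s^2)}=1-2/R$. Averaging over this cube yields a spectrum with the stated success probability.

(b) One of the progressions, say with step $\alpha$ and shift $\tau$, has mass at least $1/J$. Choose an element $u$ of a core for $\alpha$. Let $V$ be the set of its elements $j$ with $\|(j-u)\alpha\|\le\rho$, so that $\#V\ge\ell$. Put $c_j=e(j\tau)$ on $V$ and $c_j=0$ elsewhere. On the progression, $|f_c|\ge\#V\cos(2\pi/30)\ge\#V/2$. Thus $\|G_\omega\|_2\ge\#V/(4J)\ge L/J$.
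\end{proof}

\subsection{Proof of Section \ref{sec:md}}

\begin{proof}[Proof of Proposition \ref{prop:md}]
Run the construction in the proof of Proposition~\ref{prop:core}(b) with $R_1=\lfloor R^{1/d}\rfloor$ in place of $R$, and with a slightly larger $\gamma$. It gives a set $\cS_0$ of at most $R_1$ integers, of diameter less than $R_1^2$. The parameters satisfy $W^d=R^{\beta-o(1)}$, $D\Gamma=R^{o(1)}$ and $\ell\ge2^{(\log R)^\gamma}$. The product $\cS_0^d$ has at most $R$ elements. Translate it into $[M]^d$ and enlarge it to $R$ elements.

Apply the pigeonhole principle to the numbers $v\cdot\alpha_t$, $v\in[W]^d$. This gives nonzero vectors $w_t\in\Z^d$, with entries less than $W$ in absolute value, such that $\|w_t\cdot\alpha_t\|\le W^{-d}$. By Lemma~\ref{lem:reflect} in each coordinate, $\cS_0^d$ contains a translate of $\{\sum_tk_tw_t:k_t\in\cK_t\}$. This is an $(\ell,\rho)$-core with $\rho=2D\Gamma W^{-d}\le1/(30K)$.

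The proofs of Lemma~\ref{lem:ghost} and Theorem~\ref{thm:noise} use the frequencies only through $u\cdot\alpha_t$ and $u\cdot\tau$, so they apply unchanged.
\end{proof}

\section{Generalization to hashing with several choices}\label{app:hash}

With two fully random choices per key, $R$ keys can be placed online in $R$ bins with maximum load $\cO(\log\log R)$ \cite{abku}. Linear hash functions are known to make cuckoo hashing fail on some key sets \cite{ds}, and to have super-polylogarithmic load with one choice \cite{bckkw}. Cores show that the load stays super-polylogarithmic for every fixed number of choices. This holds for all seeds, for offline placement, and for tables polynomially larger than the key set.

\begin{cor}
Fix $T\ge1$, $0<\eps<1$ and $0<\gamma<1/(T+1)$, and let $R$ be large. Each key $u$ is to be placed in one of the bins $h_1(u),\dots,h_T(u)$.
\begin{enumerate}
\item[(a)] Take the $R$ keys of Proposition~\ref{prop:core}(a), and $h_t(u)=u\bmod P_t$ with $P_t\le R^{\beta_T-\eps}$. Then every placement has a bin with at least $R^\delta/T$ keys.
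\item[(b)] Take the $R$ keys of Proposition~\ref{prop:core}(b), a prime $p>R^2$, and $h_t(u)=((a_tu+b_t)\bmod p)\bmod P$ with $P\le R^{\beta_T-\eps}$ and arbitrary $a_t,b_t$. Then every placement has a bin with at least $2^{(\log R)^\gamma}/(3T)$ keys.
\end{enumerate}
\end{cor}

\begin{proof}
In (a), a core $\cU$ meets at most $\#\cU/R^\delta$ classes modulo each $P_t$. Its keys therefore have at most $T\,\#\cU/R^\delta$ bins available.

In (b), let $\bar P$ be the inverse of $P$ modulo $p$, and take an $(\ell,\rho)$-core $\cU$ for the steps $\alpha_t=a_t\bar P/p$. For $u$ in a cluster $C_{t,z}$ as in \eqref{eq:cluster}, we have $a_t(u-z)\equiv Pv\pmod p$ for an integer $v$ with $|Pv|\le2\rho Pp<p$. Hence
\[
\big((a_tu+b_t)\bmod p\big)-\big((a_tz+b_t)\bmod p\big)\in Pv+\{-p,0,p\}.
\]
So $h_t$ takes at most three values on each cluster, and the keys of $\cU$ have at most $3T\,\#\cU/\ell$ bins available.
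\end{proof}

\end{document}
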